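# Exact Typical Optimum of the Maximum Coverage Problem on Random Biregular Graphs of Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum coverage on random biregular graphs, where each set has $L$ elements and each element lies in $R$ sets. For all $L,R\ge2$, the optimal cover ratio has a limit, is concave in the budget, and is bounded above by a one-step replica-symmetry-breaking (1RSB) formula. We prove that this formula is exact when $L^{C_0}\le R\le e^{(1-\varepsilon)L}$, at every budget for which the optimum is at most $1-\varepsilon$ times the linear-programming value. Here $C_0$ depends only on $\varepsilon$. The degrees stay fixed as the graph grows, and there is no error term. For the same degrees, the marginal gain per added set is a devil's staircase, with a plateau at every rational value in $[\varepsilon L,(1-\varepsilon)L]$. The proof is a second-moment method for cavity fields whose estimates do not depend on how many values the fields take.

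## I. Introduction

An approximation algorithm can be judged on its worst instance or on typical instances. In the maximum coverage problem (max-COV), one selects $K$ sets with the largest union. Its worst case is settled: the greedy algorithm attains the ratio $1-1/e$ [1], and no better constant is attainable unless P = NP [2]. The typical ratio is harder to determine. Its denominator, the optimum of a random instance, is the ground-state energy of a diluted spin glass.

Takabe, Maehara and Hukushima [3] studied max-COV on random biregular graphs. They compared belief propagation (BP), the greedy algorithm and linear-programming (LP) relaxation with the replica-symmetric value, which equals the LP value. Where that value is not attained, only Monte Carlo estimates of the optimum were available, and they proposed a 1RSB analysis as the next step. Balkanski, Chatzitheodorou and Sentenac [4] have since bounded the average ratio of the greedy algorithm in a related ensemble.

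The zero-temperature cavity method [5] has been applied heuristically to the two limiting cases of max-COV, set cover [6] and set packing [7]. On the rigorous side, interpolation gives one-sided bounds [8] and the existence of limits [9]. Panchenko [10] recently proved the Mézard–Parisi formula, with an unbounded number of levels, for a class of diluted models under symmetry assumptions. Ding, Sly and Sun [11] proved the 1RSB value of the independence ratio of random regular graphs of large degree, and this now extends to all degrees at least 20 [12]. For regular NAE-SAT, the number of solutions has a 1RSB formula [13], whereas the 1RSB bound on the ground-state energy fails at high density [14]. For the ensemble of [3], the threshold for exact covers is known [15], as is the number of packings in a replica-symmetric region [16].

This paper determines the optimum of max-COV as a function of a continuously varying budget, for large degrees and away from the ends of the region where LP is inexact. The budget creates a difficulty that is absent for independent sets. Its Lagrange multiplier is an arbitrary real number, so the cavity fields are not confined to two or three values. They take arbitrarily many values, some arbitrarily rare. These rare fields produce a transition at every rational multiplier in the range studied.

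Three ideas are borrowed. We count clusters of solutions as in [11], contract trees of free variables as in [13], and combine a second moment with concentration as in [17]. The new step concerns two nearly orthogonal solutions. We contract the union of their nearly free parts and apply a Cauchy estimate to the resulting generating function. The rare fields then drop out of the optimization.

Section II states the results, and Section III proves the upper bound. Section IV constructs the 1RSB solution, and Section V studies its nearly free parts. Section VI proves the matching lower bound. Section VII discusses what remains open.

## II. Max-Cover Problem and Main Results

### A. Maximum coverage problem

There are $N$ sets with $L$ half-edges each, and $M=NL/R$ elements with $R$ half-edges each. The half-edges are paired by a uniformly random bijection. For a selection $S$ of sets, $\operatorname{cov}(S)$ is the number of elements adjacent to $S$. Put $F(S)=\operatorname{cov}(S)-\kappa|S|$. With $L,R$ fixed, define

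$$
\rho_y(\rho_x)=\lim_{N\to\infty}\frac1M\,\mathbb E\max_{|S|=\lfloor\rho_xN\rfloor}\operatorname{cov}(S),\qquad
\phi(\kappa)=\lim_{N\to\infty}\frac1N\,\mathbb E\max_SF(S).
$$

The LP value is $\min(R\rho_x,1)$ [3].

Exchanging the endpoints of two edges changes either maximum by at most 2. By Azuma's inequality, deviations of order $N$ have exponentially small probability. The limits therefore also hold in probability, and for uniformly random simple biregular graphs.

### B. Main results

Let $y>0$ and let $P$ be a probability law on $[0,1]$. Let $g_1,\dots,g_R$ be independent with law $P$. Let $m_1,\dots,m_L$ be independent copies of $\max(g_1,\dots,g_{R-1})$. Define

$$
\Phi(\kappa,y,P)=\ln\mathbb E\,e^{y\max(L-\kappa,\;m_1+\dots+m_L)}-\frac{L(R-1)}R\ln\mathbb E\,e^{y\max(g_1,\dots,g_R)},
$$

$$
\phi^{\rm 1RSB}(\kappa)=\inf_{y,P}\frac{\Phi(\kappa,y,P)}y,\qquad
\rho_y^{\rm 1RSB}(\rho_x)=\frac RL\inf_{0\le\kappa\le L}\big[\kappa\rho_x+\phi^{\rm 1RSB}(\kappa)\big].
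$$

**Theorem 1.** *For all $L,R\ge2$, the limits $\rho_y$ and $\phi$ exist and $\rho_y$ is concave. Moreover, $\phi\le\phi^{\rm 1RSB}$ and $\rho_y\le\rho_y^{\rm 1RSB}$.*

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is $C_0$ such that the following hold whenever $L\ge2$ and $L^{C_0}\le R\le e^{(1-\varepsilon)L}$.*

1. *$\phi(\kappa)=\phi^{\rm 1RSB}(\kappa)$ for every real $\kappa\in[\varepsilon L,(1-\varepsilon)L]$.*
2. *$\rho_y(\rho_x)=\rho_y^{\rm 1RSB}(\rho_x)$ for every $\rho_x>0$ with $\rho_y(\rho_x)\le(1-\varepsilon)\min(R\rho_x,1)$.*
3. *For every rational $\kappa\in[\varepsilon L,(1-\varepsilon)L]$, the function $\frac LR\rho_y$ is affine with slope $\kappa$ on an interval of positive length.*

**Remark.** The hypothesis of part 2 holds on a whole range of budgets. Suppose $L,R\to\infty$ with $(\ln R)/L\to\theta_0<1$. Then it holds, with some $\varepsilon>0$, for $R\rho_x$ in a fixed neighborhood of 1. If $\theta_0=0$, it holds at every fixed positive value of $R\rho_x$. We verify this in Section VI C. Some upper bound on $R$ is needed, because exact covers exist for $R\ge e^{L-1}$ [15].

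## III. Interpolation Bounds

Both parts of Theorem 1 rest on one identity. In a partly built instance, let $X$ be the maximum of the objective over some family of selections. Let $X_i$ be the maximum over those that contain $i$. Give each unused half-edge of $i$ the value $g=(1+X_i-X)_+\in[0,1]$. A new element placed on $R$ unused half-edges raises $X$ by exactly the largest of their values.

*Proof of Theorem 1.* Split the sets into parts of sizes $N_1=pN$ and $N_2=(1-p)N$, with $1/3\le p\le2/3$. Allow $K_1$ and $K_2$ selected sets in the two parts. Insert $M-\lceil N^{2/3}\rceil$ elements, each pure or mixed. A pure element chooses one part, with probabilities $p$ and $1-p$, for all its half-edges. A mixed element makes this choice independently for each half-edge. Within a part, unused half-edges are chosen uniformly.

With overwhelming probability, both parts retain order $N^{2/3}$ unused half-edges. Condition on all elements but one, and let $Q_1,Q_2$ be the distribution functions of $g$ in the two parts. Up to $O(N^{-2/3})$, making the last element mixed instead of pure changes $\mathbb EX$ by

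$$
\int_0^1\Big[pQ_1^R+(1-p)Q_2^R-\big(pQ_1+(1-p)Q_2\big)^R\Big]\ge0.
$$

The all-mixed instance can be coupled with the full model, and the all-pure instance with two independent models, by changing $O(N^{2/3})$ edges in expectation. Hence the expected optimum $f(N,K)$ satisfies

$$
f(N,K_1+K_2)\ge f(N_1,K_1)+f(N_2,K_2)-O(N^{2/3}).
$$

By the de Bruijn–Erdős lemma [18], such superadditivity for comparable sizes implies that $f(N,\lfloor\rho_xN\rfloor)/N$ converges. The function $f$ is Lipschitz in $K$, so taking $N_1=N_2$ gives concavity. Concentration then gives

$$
\phi(\kappa)=\max_{\rho_x}\Big[\tfrac LR\rho_y(\rho_x)-\kappa\rho_x\Big].\tag{1}
$$

For the upper bound, consider $F$ with $j$ elements and $l$ pendant terms. A pendant term uses one random half-edge, say of set $i$. It contributes $\max(\mathbf 1_{i\in S},m)$, with a fresh copy $m$ of $m_1$. Adding it raises $X$ by $\max(g,m)$.

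Let $a(j,l)=\ln\mathbb Ee^{yX}$, and let $\langle\cdot\rangle$ be the expectation tilted by $e^{yX}$. Let $Q$ be the distribution function of $g$ over the unused half-edges, and $Q_0$ that of $P$. Write $I[G]=e^y-\int_0^1ye^{yx}G(x)\,dx$. If at least $\sqrt N$ half-edges are unused, then

$$
e^{a(j+1,l)-a(j,l)}=\langle I[Q^R]\rangle+O(N^{-1/2}),\qquad
e^{a(j,l+1)-a(j,l)}=\langle I[QQ_0^{R-1}]\rangle.
$$

Use $Q^R+(R-1)Q_0^R\ge RQQ_0^{R-1}$ and then the arithmetic–geometric mean inequality. This gives

$$
a(j+1,l)-a(j,l)+(R-1)\ln I[Q_0^R]\le R\,[a(j,l+1)-a(j,l)]+O(N^{-1/2}).
$$

Let $\bar a$ be the average of $a$ over a window of $\lceil\sqrt N\rceil$ consecutive values of $l$. The increments of $a$ are bounded, so consecutive increments of $\bar a$ in $l$ differ by $O(N^{-1/2})$. Therefore

$$
\bar a(j+1,l)\le\bar a(j,l+R)-(R-1)\ln I[Q_0^R]+O(N^{-1/2}).
$$

Iterate from $j=M-O(\sqrt N)$ down to $j=0$, where the sets are independent. We obtain $\ln\mathbb Ee^{y\max F}\le N\Phi+o(N)$. Jensen's inequality and (1) finish the proof. $\square$

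## IV. One-Step Replica-Symmetry-Breaking Solution

Put $\lambda=L-\kappa$ and $\theta=(\ln R)/L$. Both $\phi$ and $\phi^{\rm 1RSB}$ are 1-Lipschitz, so we may take $\lambda$ rational, with denominator $q$. By compactness, it suffices to prove parts 1 and 3 of Theorem 2 for all late terms of any sequence of triples $(L,R,\lambda)$ with

$$
\ln R/\ln L\to\infty,\qquad\theta\to\theta_0\in[0,1),\qquad\lambda/L\to t\in(0,1).
$$

From now on, $c,C>0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on this sequence, and in particular not on $q$. Powers of $L$ are absorbed into $R^{-c}$. The symbols $o(1)$ and $o(N)$ refer to $N\to\infty$ for a fixed triple.

### A. Zero-temperature BP equations

A *fixed point* $\sigma$ assigns to each edge $(i,a)$ two messages in $[0,1]\cap q^{-1}\mathbb Z$, satisfying

$$
g_{i\to a}=\min\Big\{1,\Big(\lambda-\sum_{b\in\partial i\setminus a}m_{b\to i}\Big)_+\Big\},\qquad
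m_{a\to i}=\max_{j\in\partial a\setminus i}g_{j\to a}.\tag{2}
$$

These are the zero-temperature BP equations of [3] after a change of variables. The *inputs* of a set are its incoming messages $m$. The energy of $\sigma$ is

$$
E(\sigma)=\sum_{\rm sets}\Big(\lambda-\sum m\Big)_++\sum_{\rm elements}\max g-\sum_{\rm edges}(g-m)_+.\tag{3}
$$

Given $(y,P)$, let $\hat P_0$ be the law of $m_1$. Put $Z_0=\int e^{ym}d\hat P_0$ and $\hat P=e^{ym}\hat P_0/Z_0$. Define laws for the messages around a set, an element and an edge:

$$
\dot\mu=\frac{\hat P^{\otimes L}e^{y(\lambda-\sum m)_+}}{\dot Z},\qquad
\hat\mu=\frac{P^{\otimes R}e^{y\max g}}{\hat Z},\qquad
\bar\mu=\frac{(P\otimes\hat P)\,e^{y(g-m)_+}}{\bar Z}.
$$

Since $\hat Z=Z_0\bar Z$, we have $\Phi=\ln\dot Z+\frac LR\ln\hat Z-L\ln\bar Z$. Let $\mathcal E$ be the mean of (3) per set under these laws. The *complexity* is $\Sigma=\Phi-y\mathcal E$.

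Let $P'$ be the law of the output $g$ in (2) when the $L-1$ inputs have law proportional to $\hat P^{\otimes(L-1)}e^{y(\lambda-1-\sum m)_+}$. The survey equation is $P'=P$. When it holds, $\bar\mu$ is the edge marginal of both $\dot\mu$ and $\hat\mu$. The three laws then define a Markov field on the infinite biregular tree, which we call the *tree process*. In that case, with $H$ denoting entropy,

$$
\Sigma=H(\dot\mu)+\tfrac LRH(\hat\mu)-LH(\bar\mu).\tag{4}
$$

Put $\ell=\lceil\ln L\rceil$. Each set has one of three *classes*:

- *occupied* (class $1$), if $\sum\lceil m\rceil\le\lambda-\ell$;
- *empty* (class $0$), if $\sum\lfloor m\rfloor\ge\lambda+\ell$;
- *soft* (class $*$), otherwise.

Occupied and empty sets are *frozen*. They send $g=1$ and $g=0$, respectively, on every edge.

### B. A solution with zero complexity

For $z>0$ put $\alpha=1-e^{-z}$. For $1<\gamma<1/\alpha$ put

$$
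\beta=\gamma\alpha,\qquad\zeta=\gamma z,\qquad e^y=\frac{\gamma(1-\alpha)}{1-\beta},\qquad
J(z,\gamma)=D(\beta\|\alpha)+\zeta-z-\zeta\ln\gamma.
$$

Here $D$ is the relative entropy of Bernoulli laws. Also put $\mathcal H(\zeta)=\frac\zeta L\ln\frac{eR}\zeta$.

**Lemma 1.** *There are $z,\gamma$ and a solution $P$ of the survey equation with $\Sigma=0$ and $P(g>0)=z/R$, with the following properties. First, $z\asymp1-\beta\asymp1$ and $y\asymp\sqrt\theta$. The laws $\hat P_0$ and $\hat P$ are within $R^{-c}$ of Bernoulli$(\alpha)$ and Bernoulli$(\beta)$ in total variation. Finally, with $\eta=R^{-c}$,*

$$
sJ(z,\gamma)-J(sz,\gamma)\ge c\,\theta\,s(1-s)\qquad(0\le s\le1),\tag{5}
$$

$$
\hat P_0^{\otimes L}(\text{not occupied})\le\eta,\qquad\hat P^{\otimes L}(\text{not empty})\le\eta/R,\qquad\dot\mu(\text{soft})\le\eta/R,\tag{6}
$$

$$
R\,\dot\mu(\text{occupied})=\zeta+O(R^{-c}),\qquad J(z,\gamma)=\mathcal H(\zeta)+O(R^{-c}).\tag{7}
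$$

*Proof.* **Step 1: a box of parameters.** Direct calculation gives

$$
D(\alpha\|\beta)=(1-\alpha)y-\ln\gamma,\qquad\partial_zJ=\gamma D(\alpha\|\beta),\qquad J(0,\gamma)=0.
$$

Thus $\Theta=J/\zeta$ is an average of $D(\alpha'\|\gamma\alpha')$ over $\alpha'\le\alpha$. It increases strictly with $\gamma$, so $(z,\Theta)$ can serve as coordinates. Put

$$
T=\alpha+\frac{D(\alpha\|\beta)-\theta}y=1-\frac{\theta+\ln\gamma}y.
$$

We claim that there is a box $z_-\le z\le z_+$, $|\Theta-\theta|\le\delta_0\theta$, on which $\beta\le1-c$, with $T\le t-c$ at $z_-$ and $T\ge t+c$ at $z_+$. If $\theta_0=0$, this follows from $\Theta\asymp(\gamma-1)^2$ and $T-\alpha\to0$.

Suppose $\theta_0>0$. At fixed $z$, the supremum of $\Theta$ is $1-\alpha+(1-\alpha/z)\ln\alpha$. This tends to 1 as $z\to0$ and to 0 as $z\to\infty$. Let $z_1$ be the first point where it equals $\theta_0$, and follow the curve $\Theta=\theta_0$ over $(0,z_1)$.

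As $z\to z_1$, we have $\beta\to1$, $y\to\infty$ and $T\to1$. As $z\to0$ at fixed $\beta$, we have $\Theta\to-\beta^{-1}\int_0^\beta\ln(1-x)\,dx$, which increases from 0 to 1 with $\beta$. Along the curve, $\beta$ therefore has a limit in $(0,1)$, so $y\to\infty$ and $T\to0$. This proves the claim.

On the box, $y\asymp\gamma-1\asymp\sqrt\theta$. The function $\alpha\mapsto D(\alpha\|\gamma\alpha)$ is convex, with slope $\gamma-1-\ln\gamma\asymp\theta$ at zero. Hence $\partial_z^2J\ge c\theta$ on $[0,z]$. This gives (5), and also $D(\alpha\|\beta)-\Theta\ge c\theta$. After decreasing $\delta_0$, we have $T-\alpha\asymp\sqrt\theta$.

**Step 2: a fixed point.** Write $P=(1-z/R)\delta_{\{0\}}+(z/R)Q$, where $Q$ is a law on the positive message values with $Q(1)\ge1-L^{-2}$. Put $\rho=e^{y\lambda}Z_0^{-L}$. Since $Z_0=(e^y/\gamma)(1+O(L^{-2}))$,

$$
\ln(R\rho)=y(\lambda-LT)+O(1/L),\qquad\hat P^{\otimes L}=\rho\,e^{y(\sum m-\lambda)}\hat P_0^{\otimes L}.\tag{8}
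$$

Write $P'(g>0)/P'(0)=\rho\,\Xi$, and let $\tilde\Xi$ be $\Xi$ truncated to $[1/L,L]$. Consider the map

$$
z\mapsto z+\ln\frac{\rho\,\tilde\Xi\,(R-z)}z,\qquad\Theta\mapsto\Theta+\Sigma,\qquad Q\mapsto P'(\,\cdot\mid g>0),
$$

with each coordinate projected back onto its range. Brouwer's theorem gives a fixed point. We show that no truncation or projection is active there.

By (8), the first increment is $y(\lambda-LT)+O(\ln L)$. It points inward at $z_\pm$, so it vanishes at the fixed point. Consequently $R\rho=L^{O(1)}$, and $\Delta=\lambda-L\alpha$ satisfies $\Delta\asymp\sqrt{L\ln R}$ and $y\Delta\asymp\ln R$. Hoeffding's inequality gives

$$
\hat P_0^{\otimes L}\Big(\sum\lceil m\rceil>\lambda-\Delta/2\Big)\le R^{-c},
$$

which implies the first bound in (6).

Suppose a set is not empty and has $n$ fractional inputs. Then $e^{y(\sum m-\lambda)}\le e^{y(\ell+n)}$, and the second moment of this bound under $\hat P_0^{\otimes L}$ is $L^{O(1)}$. By (8) and Cauchy–Schwarz,

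$$
\hat P^{\otimes L}(\text{not empty})\le\rho\,(e^{-y\Delta/2}+R^{-c}).
$$

This gives the second bound in (6). The third follows from $\dot\mu\le\hat P^{\otimes L}+\rho\hat P_0^{\otimes L}$.

Before normalization, $P'$ therefore gives weight $\rho Z_0e^{-y}(1+O(R^{-c}))$ to $g=1$. It gives weight $O(R^{-1-c})$ to fractional $g$, and weight $1+O(R^{-c})$ to $g=0$. So neither $\Xi$ nor $Q$ is truncated, and $P'=P$. Moreover $Q(1)\ge1-R^{-c}$ and $R\rho=\zeta+O(R^{-c})$. This proves the Bernoulli approximations and the first part of (7).

**Step 3: the complexity.** Up to $O(R^{-1-c})$, the set, element and edge contributions to $\Sigma$ are

$$
\rho(1-y\Delta),\qquad-\tfrac LRD(\beta\|\alpha),\qquad-\tfrac LR\big[\zeta-z-y\zeta(1-\alpha)\big].
$$

Substituting $y\Delta=\ln\rho+LD(\alpha\|\beta)+O(R^{-c})$ gives

$$
\tfrac RL\Sigma=\mathcal H(\zeta)-J+O(R^{-c})=\zeta(\theta-\Theta)+O(1/L).
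$$

Thus the second increment also points inward on the boundary. Hence $\Sigma=0$, and the second part of (7) follows. $\square$

We fix this solution, and consider only messages in the support of $P$.

## V. Analysis of the Soft Sets

### A. Blocks

The *blocks* of a fixed point are the components left after deleting its frozen sets. An element with no soft neighbor is a block by itself. In a tree block, the classes of the adjacent frozen sets determine all messages.

For a subgraph $B$, let $E_B$ be the sum (3) restricted to its nodes and inner edges. An occupied set and its edges contribute $-\kappa$ to (3). An empty set and its edges contribute zero. Therefore

$$
E(\sigma)=-\kappa\cdot\#\{\text{occupied sets}\}+\sum_{\text{blocks }B}E_B.\tag{9}
$$

**Lemma 2.** *Select the occupied sets and no empty set. For a tree block $B$, the energy $E_B$ is the maximum, over selections of its soft sets, of the number of covered elements of $B$ minus $\kappa$ times the number selected. Some finite block of positive probability in the tree process has two maximizers of different sizes.*

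*Proof.* Root $B$ and apply dynamic programming. For an element, take the optimum of its subtree when its parent is not selected. This is the sum of its children's optima plus its output $m$. Selecting the parent adds $1-m$.

For a set, the optimum of its subtree is the sum of its children's optima plus $(\lambda-1-\sum m)_+$, where the sum runs over its children. Its value $g$, in the sense of Section III, is given by (2). Each increment is the node's term in (3) minus the term of its parent edge. Summing proves the first claim.

For the second claim, join soft sets through elements whose other neighbors are empty. Every remaining input can be prescribed to be 0 or 1. Say that a rooted construction has *index* $j$ if, for $\lambda'$ near $\lambda$, the quantity $\lambda'-\sum m$ at its root is $j\lambda'$ plus a fixed integer. If $q\nmid j$, choose the number of unit inputs so that this quantity lies in $(0,1)$. It can then be passed to a parent.

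A single set has index 1. Children of indices $j$ and $1$ give index $-j$, and one child of index $-j$ gives index $j+1$. In this way we reach index $q$. At this last root, choose the unit inputs so that $\sum m=\lambda$.

Every set used has $|\sum m-\lambda|<1$, so it is soft, and the block has positive probability. Near $\lambda$, its optimum is an affine function plus $(q(\lambda'-\lambda))_+$. This kink gives two maximizers of different sizes. $\square$

An edge of a frozen set carries a *letter*: $(1,\lceil m\rceil)$ if the set is occupied, and $(0,\lfloor m\rfloor)$ if it is empty. There are four letters, whatever $q$ is. The class of a frozen set can be verified from its letters alone.

Under $\dot\mu$, the inputs of an occupied or empty set have law $\hat P_0^{\otimes L}$ or $\hat P^{\otimes L}$, conditioned on an event of the letters. Given the letters, the inputs are therefore independent, each with a law depending only on its letter. Within a class, both letters have probability at least $c$.

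### B. Clusters of two fixed points

For a pair of fixed points, delete the sets that are frozen in both. Call the remaining components *clusters*, and the deleted edges *cut edges*. Each cut edge carries a pair $\omega$ of letters.

The *product process* consists of two independent tree processes. Let $\mu_\omega$ be its mean number of cut edges of type $\omega$ per element. Then $\mu_\omega\asymp R$, $1$ or $1/R$, according as $\omega$ has zero, one or two occupied letters.

Let $H$ be a subgraph with $n$ sets, $n'$ elements and $e$ inner edges. For one fixed point,

$$
\frac{\prod_{\rm sets}\dot\mu\,\prod_{\rm elements}\hat\mu}{\prod_{\rm inner\ edges}\bar\mu}
=\frac{e^{yE_H}\,\bar Z^{\,e}}{\dot Z^{\,n}\hat Z^{\,n'}}\prod_{\text{entering }g}P(g)\prod_{\text{entering }m}\hat P(m).\tag{10}
$$

If $H$ is a tree, this is the probability of its messages in the tree process. Note that $\dot Z\ge1$, $\hat Z\ge Z_0\ge1$ and $\bar Z\le1+C/R$.

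For a union $H$ of clusters, define $w(H)$ as follows. In each copy, multiply (10) by the conditional probability of the class on each cut edge given its messages. Then multiply the two copies. For a tree, $w(H)$ is its probability in the product process.

Introduce variables $u_\omega$ for cut edges, and $v_\chi$ for sets with class pair $\chi\in\mathcal X=\{1*,*1,**\}$. The *total* of a family of such structures, with numbered nodes and half-edges, is

$$
\sum_H\frac{N^nM^{n'}}{n!\,n'!\,(NL)^{e}}\,w(H)\prod_\omega u_\omega^{\#\omega}\prod_{\chi\in\mathcal X}v_\chi^{\#\chi}.
$$

Write the total of all single tree clusters as $M\,\Gamma(u,v)$. When a tree is grown from a root element, each new edge has $NL$ possible endpoints, which cancels its factor $1/(NL)$. So the coefficients of $\Gamma$ are the frequencies of clusters per element in the product process. Define

$$
\|(u,v)\|=L\sum_\omega\mu_\omega|u_\omega-1|+\eta^{1/4}\max_\chi|v_\chi-1|.
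$$

**Lemma 3.**

(a) *In the product process all clusters are finite. Those with $n\ge1$ sets have frequency at most $R^{-cn}$.*

(b) *$|\Gamma(u,v)|\le C$ for complex $(u,v)$ with $\|(u,v)\|\le1$.*

(c) *Let $u,v\ge0$ with $\|(u,v)\|\le1$, and let $k\ge2$. Consider unions of clusters, none of which is a tree with at most $k$ sets. Suppose the union has at most $3\eta M/L$ sets, and $o(N)$ nodes in blocks that are not trees. The total of such unions is at most $e^{M/k+o(N)}$.*

*Proof.* A soft set stays soft when any $d$ prescribed inputs are replaced by suitable values in $\{0,1\}$. Indeed, use the least number of ones for which $\sum\lceil m\rceil>\lambda-\ell$. Since $\hat P(0),\hat P(1)\ge c$, for $L-d$ independent inputs from $\hat P$ we get

$$
\mathbb E\,e^{y(\lambda-\sum m)_+}\le C^{d+1},\qquad
\mathbb E\big[e^{y(\lambda-\sum m)_+};\ \text{some completion is soft}\big]\le C^{d+1}\eta/R.\tag{11}
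$$

Apply (10) and (11), with $d=2$, to a path through $n$ sets. The probability that each set is soft in at least one copy is at most $(C\eta/R)^n$. At most $(LR)^n$ such paths start at a given element. Thus clusters are finite.

Now let $H$ be a union of clusters with $n\ge1$ sets and no isolated element, and put $r=nL-n'$. Call an element *shared* if it has at least two inner edges. Shared elements carry at most $2r$ inner edges.

In one copy, an unshared element and its inner edge contribute to $E_H$ exactly the element's output $m\in\{0,1\}$. A shared element and its inner edges contribute at most 1. A set contributes at most $(\lambda-\sum m)_+$, with the sum taken over its unshared elements.

Sum the resulting bound for (10) over the classes on the cut edges. Replacing $u_\omega$ by its largest modulus within each class pair adds mass $O(1/(LR))$ per cut edge. An unshared element with outputs $(m,m')$ then has weight at most $\hat P(m)\hat P(m')(1+O(1/L))$. A shared or isolated element has weight at most $C$. Each set of $H$ is soft in some copy, so by (11) the sum over all classes is at most $(C\eta^{3/4}/R)^nC^r$.

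The classes determine the messages in tree blocks. In case (c), the other messages have $e^{o(N)}$ choices.

The graph $H$ is specified by a partition of $nL$ half-edges into $nL-r$ parts, by at most $R^{nL}$ choices of half-edges at the elements, and by a numbering of the elements. There are at most $(nL)^{2r}/r!$ partitions. Apart from the factor $e^{o(N)}$ in case (c), the total for given $(n,r)$ is therefore at most

$$
\frac{(C\eta^{3/4}M/L)^n}{n!}\cdot\frac{(Cn^2L^2/M)^r}{r!}.\tag{12}
$$

For a tree, $r=n-1$, and (12) is at most $M(CL\eta^{3/4})^n$. This proves (a) and (b).

In case (c), $r\ge n(1-1/k)$, and $x=n/M\le R^{-c}$. The sum of (12) over $r$ is at most

$$
2\Big(\frac{C\eta^{3/4}}{Lx}\Big)^n(CL^2x)^{n(1-1/k)}\le2x^{-n/k}\le2e^{M/k}.\qquad\square
$$

## VI. Second-Moment Analysis

### A. Typical fixed points

Call a fixed point *typical* if the following hold, with error terms tending to zero sufficiently slowly.

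- The empirical law of the messages and classes around an element is within $o(1)$ of that in the tree process.
- $E(\sigma)=N\mathcal E+o(N)$.
- All but $o(N)$ elements lie in a family of tree blocks, called *regular*, with $\sum|B|^8\le CM$. Here $|B|$ counts elements.
- The block of Lemma 2 has at least half its frequency in the tree process.

By (9), these conditions depend only on the blocks and the labels of their edges.

Along a subsequence of $N$, choose consistent empirical laws converging to $(\dot\mu,\hat\mu)$. This is possible because the consistency equations are linear with rational coefficients. A subsequence suffices by Theorem 1.

By Stirling's formula and (4), the expected number of fixed points with these laws is $e^{N\Sigma+o(N)}=e^{o(N)}$. Given the labels, half-edges with equal labels are paired uniformly, so the local statistics converge to the tree process. Every block lies in a cluster, so Lemma 3(a) supplies the third condition. Hence

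$$
\mathbb E\,\#\{\text{typical fixed points}\}\ge e^{-o(N)}.\tag{13}
$$

For two typical fixed points with occupied sets $S,S'$, the *overlap* is $s=|S\cap S'|/|S|$. We split its range using a small constant $\delta$, chosen in Section VI C.

### B. Large overlap

**Lemma 4.** *Choose uniformly a graph together with a typical fixed point $\sigma$. With probability $1-o(1)$, only $e^{o(N)}$ typical fixed points have overlap $s\ge1-2R^{-\delta^2}$ with $\sigma$.*

*Proof.* Condition on the labelled blocks and on the letters of the frozen sets. Half-edges with equal letters are then paired uniformly.

For a competing fixed point $\sigma'$, let $A$ consist of the sets frozen in $\sigma$ that send some different message in $\sigma'$. Then $L|A|\le R^{-c}M$. By the definition of frozen sets, each member of $A$ has at least $\ell$ changed inputs. An input from a tree block can change only if a different edge entering that block carries a changed message.

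Let $\mathcal B$ be the family of regular blocks with at least two edges to $A$, and write $|\mathcal B|=n=xM$. Let $\mathcal B^+$ consist of $\mathcal B$ and the nonregular blocks. Then $x\le R^{-c}$. Each member of $A$ has at least $\ell$ edges into $\mathcal B^+$, and there are at least $2n$ such edges in all.

Fix $x_0>0$ and a family $\mathcal B$ with $x_0\le x\le R^{-c}$. Block sizes have a bounded eighth moment, and so do the numbers of occupied neighbors of elements. By Hölder's inequality, applied twice, $\mathcal B^+$ holds at most a fraction $Cx^{3/4}$ of the half-edges of each letter.

Sum over the possible edges from $A$ into $\mathcal B^+$, weighting each edge by $x^{-5/8}$. The probability that such an $A$ exists is at most

$$
x^{5n/4}\Big[1+\sum_{j\ge\ell}(CLx^{1/8})^j\Big]^N\le x^{5n/4}e^n,
$$

because $\ell\to\infty$ and $N\le RM$. There are at most $(e/x)^n$ families $\mathcal B$, so the union bound tends to zero.

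Letting $x_0\to0$ slowly gives $n=o(N)$, and hence $|A|=o(N)$. Finally, $\sigma'$ is determined by its messages at $A$ and in the nonregular blocks. $\square$

### C. Intermediate overlap

Consider at most three disjoint selections of sizes $\zeta_jM/L$, with $\zeta_j=O(1)$. Let $\mathbf n_a$ list the numbers of their edges at element $a$. A prescribed assignment of their $h$ half-edges to elements has probability at most $M^{-h}e^{O(M/R)}$. By Poissonization and Markov's inequality, for any function $\psi$ the expected number of tuples with $\sum_a\psi(\mathbf n_a)\ge bM$ is at most

$$
\exp M\Big[\sum_j\mathcal H(\zeta_j)-b+\ln\mathbb Ee^{\psi}+O(1/R)+o(1)\Big].\tag{14}
$$

Here the expectation is over independent Poisson$(\zeta_j)$ variables.

**Lemma 5.** *For small enough $\delta$, one can discard typical fixed points of exponentially small expected number, so that the expected number of remaining pairs with $s(1-s)\ge R^{-\delta^2}$ is exponentially small.*

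*Proof.* Let $\pi(0)=1-\beta$ and $\pi(n)=\gamma e^{-z}z^n/n!$ for $n\ge1$. By Lemma 1, the number of occupied neighbors of an element has law within $R^{-c}$ of $\pi$, and mean $\zeta+O(R^{-c})$. The density $f$ of $\pi$ relative to Poisson$(\zeta)$ satisfies

$$
\ln f(n)=\zeta-z+(1-n)\ln\gamma-y\mathbf 1_{n=0},\qquad\mathbb E_\pi\ln f=J(z,\gamma).\tag{15}
$$

Thinning $\pi$ with retention probability $s$ replaces $z$ by $sz$. Call the resulting density $f_s$. It has the form (15), with a coefficient $y_s\in[0,y]$ in place of $y$.

Given its occupied sets $S$, a typical fixed point is specified by its soft sets and $e^{o(N)}$ further choices. This is at most $e^{R^{-c}M}$ choices in all. It therefore suffices to count occupied sets, with errors $R^{-c}$ in the exponent per element.

Put $\varsigma=s(1-s)\ge R^{-\delta^2}$. Then

$$
\mathcal H(s\zeta)\le s\mathcal H(\zeta)+C\delta^2\theta\varsigma,
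$$

and the same holds with $1-s$ in place of $s$. For $Y\subset S$ with $|Y|=s|S|$, let $d(Y)$ be the fraction of elements missed by $Y$, minus the average over elements of $(1-s)^{n}$. Here $n$ counts edges from $S$.

Apply (14) to $(Y,S\setminus Y)$ with

$$
\psi=\ln f(n_0+n_1)\pm\delta\sqrt\theta\,\big[\mathbf 1_{n_0=0}-(1-s)^{n_0+n_1}\big].
$$

Given $n_0+n_1=n$, the bracket has mean zero and variance at most $n\varsigma$. Thus $\ln\mathbb Ee^\psi\le C\delta^2\theta\varsigma$. By (7), the exponent is at most

$$
C\delta^2\theta\varsigma-\delta\sqrt\theta\,|d(Y)|+R^{-c}.
$$

The constants here do not depend on $\delta$, and we take $\delta^2<c/2$. For a suitable constant $C_1$, we may thus discard every fixed point having such a $Y$ with $|d(Y)|>C_1\delta\sqrt\theta\,\varsigma$.

For a remaining pair, put $Y=S\cap S'$. Apply (14) to $(Y,S\setminus Y,S'\setminus Y)$ with

$$
e^\psi=\frac{f(n_0+n_1)\,f(n_0+n_2)}{f_s(n_0)},\qquad\mathbb Ee^\psi=1.
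$$

By (7) and (15), the exponent is at most

$$
J(sz,\gamma)-sJ(z,\gamma)+C\delta^2\theta\varsigma+y|d(Y)|+R^{-c}.
$$

By (5), this is at most $(-c+C\delta)\theta\varsigma+R^{-c}$, which is negative for small $\delta$. $\square$

The Remark after Theorem 2 follows from (14) with $\psi=\ln f$. For any fixed $(z,\gamma)$ with $\Theta>\theta_0$, it gives $\rho_y(\zeta/R)\le\beta<\min(\zeta,1)$ for large degrees. With $\zeta=1$ and $z\to0$ we have $\Theta\to1$. If $\theta_0=0$, any $\zeta$ can be used. Finally, $\rho_y$ is 1-Lipschitz in $R\rho_x$.

### D. Small overlap

**Lemma 6.** *The expected number of pairs of typical fixed points with $s\le2R^{-\delta^2}$ is at most $e^{o(N)}$.*

*Proof.* **Step 1: counting.** Applied to the whole graph, (10) equals $e^{yE(\sigma)-N\Phi}$. For typical $\sigma$ this is $e^{o(N)}$, because $\Sigma=0$. We may therefore weight each pair by the product of (10) over its two copies.

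This weight factorizes. Each cluster contributes $w(H)$. Each doubly frozen set contributes the probability of its sequence $o$ of letter pairs. Each cut edge contributes $R/\mu_\omega$. The exact inputs of the doubly frozen sets cancel, since they are independent given the letters.

Fix the following counts, for which there are polynomially many choices:

- $M\nu_\omega$ cut edges of type $\omega$;
- $M\nu_o$ doubly frozen sets with sequence $o$;
- $M\nu_\chi/L$ sets with class pair $\chi$.

Let $\mu_o,\mu_\chi$ be the corresponding values in the product process. Put $\mathcal D=\sum(\nu\ln\frac\nu\mu-\nu+\mu)$. Write $\mathcal D_{\rm edge}$, $\mathcal D_{\rm set}$ and $\mathcal D_{\rm class}$ for this sum over $\omega$, over $o$, and over $\chi\in\{0,1\}^2$.

Each graph has probability $1/(NL)!$, and the cut edges can be paired in $\prod_\omega(M\nu_\omega)!$ ways. Use the exponential formula for tree clusters with at most $k$ sets, and Lemma 3(c) for the others. For nonnegative $(u,v)$ with $\|(u,v)\|\le1$, the expected weighted count is at most

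$$
\frac{N!\,M!\,(NL)^{NL}}{N^NM^M(NL)!}
\prod_\omega\frac{(M\nu_\omega)!}{(M\mu_\omega u_\omega)^{M\nu_\omega}}
\prod_o\frac{(M\mu_o)^{M\nu_o}}{(M\nu_o)!}
\prod_{\chi\in\mathcal X}v_\chi^{-M\nu_\chi/L}\;e^{M\Gamma(u,v)+M/k+o(N)}.
$$

A finite tree has one more node than it has edges. By Lemma 3(a), therefore,

$$
\Gamma(1,1)+\sum_o\mu_o-\sum_\omega\mu_\omega=R/L+1-R.
$$

By Stirling's formula, the exponent per element is at most $1/k+o(1)$ plus

$$
\mathcal D_{\rm edge}-\mathcal D_{\rm set}+\Gamma(u,v)-\Gamma(1,1)-\sum_\omega\nu_\omega\ln u_\omega-\frac1L\sum_{\chi\in\mathcal X}\nu_\chi\ln v_\chi.\tag{16}
$$

It remains to choose $(u,v)$ so that (16) is at most $o(1)$.

**Step 2: the frozen sets.** Fix $\chi\in\{0,1\}^2$. Let $\mathsf m$ and $\mathsf n$ be the reference and empirical laws of the letter sequence in this class pair. Let $\bar{\mathsf m},\bar{\mathsf n}$ be their one-edge marginals, averaged over positions. Put $\varphi_\chi=\bar{\mathsf n}/\bar{\mathsf m}-1$ and $V_\chi=\mathbb E_{\bar{\mathsf m}}\varphi_\chi^2$. Then $|\varphi_\chi|\le C\sqrt{V_\chi}\le C$.

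By (6), $\mathsf m$ is a product law conditioned on an event of probability at least $1-2\eta_\chi$. Here $\eta_{00}=\eta/R$, and $\eta_\chi=\eta$ otherwise. Hence $\mathsf m\le(1+CL\eta_\chi)\,\bar{\mathsf m}^{\otimes L}$. We claim that

$$
L\,D(\bar{\mathsf n}\|\bar{\mathsf m})-D(\mathsf n\|\mathsf m)\le CL^3\eta_\chi V_\chi.\tag{17}
$$

The left side is always at most $CL\eta_\chi$, which settles the case $V_\chi\ge L^{-2}$. By the variational formula for relative entropy, it is also at most

$$
\mathbb E_{\mathsf m}\Big[\prod_{j=1}^L\big(1+\varphi_\chi(\omega_j)\big)-1-\sum_{j=1}^L\varphi_\chi(\omega_j)\Big].
$$

If $V_\chi<L^{-2}$, the bracket is $O(L^2V_\chi)$ pointwise. It has mean zero under $\bar{\mathsf m}^{\otimes L}$, which is within $CL\eta_\chi$ of $\mathsf m$ in total variation. This proves (17).

Put $V=\sum_{\chi\in\{0,1\}^2}\frac{\nu_\chi}{1+\nu_\chi}V_\chi$. We have $\nu_{00}\le R$, and the other $\nu_\chi$ are bounded. So (17) and the chain rule give

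$$
\mathcal D_{\rm edge}-\mathcal D_{\rm set}\le(1-1/L)\,\mathcal D_{\rm class}+R^{-c}V.\tag{18}
$$

**Step 3: the clusters.** Let $d_\chi=\nu_\chi-\mu_\chi$ and $\xi^2=\sum_{\chi\in\mathcal X}d_\chi^2$. For $\chi\in\mathcal X\cup\{11\}$, both $\nu_\chi$ and $\mu_\chi$ are at most $R^{-c}$. The row and column sums of the $3\times3$ table $d$ are $o(1)$. Thus every entry is at most $C(|d_{11}|+\xi)+o(1)$ in absolute value.

For $\omega$ in class pair $\chi$, and for $\chi'\in\mathcal X$, choose

$$
u_\omega=\frac{\nu_\chi}{\mu_\chi}\Big(1+\frac{\varphi_\chi(\omega)}{L^3(1+\nu_\chi)}\Big),\qquad v_{\chi'}=1+L^5d_{\chi'}.
$$

Then

$$
\|(u,v)\|^2\le CL^2(d_{11}^2+\xi^2)+CL^{-4}V+o(1)\le1/4.
$$

At $(1,1)$, the partial derivatives of $\Gamma$ are $\mu_\omega$ and $\mu_\chi/L$. By Lemma 3(b) and Cauchy's estimate, the remainder after the linear terms is at most $C\|(u,v)\|^2$. The inequality $\ln(1+x)\ge x-x^2$, valid for $|x|\le1/2$, gives

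$$
\sum_\omega\big[\nu_\omega\ln u_\omega-\mu_\omega(u_\omega-1)\big]\ge\mathcal D_{\rm class}+\frac V{2L^3},
$$

$$
\frac1L\sum_{\chi\in\mathcal X}\big[\nu_\chi\ln v_\chi-\mu_\chi(v_\chi-1)\big]\ge\frac{L^4\xi^2}2.
$$

Together with (18), these bound (16) by

$$
-\frac{\mathcal D_{\rm class}}L+CL^2d_{11}^2-\Big(\frac1{2L^3}-\frac C{L^4}-R^{-c}\Big)V-\Big(\frac{L^4}2-CL^2\Big)\xi^2+o(1).
$$

Finally,

$$
\mathcal D_{\rm class}\ge\frac{d_{11}^2}{2\max(\nu_{11},\mu_{11})}\ge R^{c}d_{11}^2.
$$

So (16) is at most $o(1)$. Let $k\to\infty$. $\square$

### E. Proof of Theorem 2

Let $\mathcal Z$ count the typical fixed points that have the property in Lemma 4 and are not discarded in Lemma 5. By (13), $\mathbb E\mathcal Z\ge e^{-o(N)}$. Lemmas 4–6 give $\mathbb E\mathcal Z^2\le e^{o(N)}(1+\mathbb E\mathcal Z)$. By Cauchy–Schwarz, $\mathbb P(\mathcal Z>0)\ge e^{-o(N)}$.

When $\mathcal Z>0$, (9) and Lemma 2 give a selection with $F\ge N\mathcal E-o(N)$. Concentration forces $\phi\ge\mathcal E$. Since $\Sigma=0$, Theorem 1 gives

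$$
\phi\ge\mathcal E=\Phi/y\ge\phi^{\rm 1RSB}\ge\phi.
$$

This proves part 1.

A typical fixed point contains order $N$ copies of the block in Lemma 2. It therefore yields two such selections whose sizes differ by order $N$. Some fixed pair of sizes occurs with probability $e^{-o(N)}$. By concentration at these sizes, the maximum in (1) is attained at two distinct densities. Concavity gives part 3.

For part 2, let $\kappa$ be the right derivative of $\frac LR\rho_y$ at $\rho_x$. Concavity gives $\kappa\le L\rho_y/(R\rho_x)\le(1-\varepsilon)L$. Adding a small fraction $x$ of the sets at random covers a fraction $Rx-O(R^2x^2)$ of the uncovered elements. Hence $\kappa\ge L(1-\rho_y)\ge\varepsilon L$. By (1) and part 1,

$$
\tfrac LR\rho_y(\rho_x)=\kappa\rho_x+\phi^{\rm 1RSB}(\kappa)\ge\tfrac LR\rho_y^{\rm 1RSB}(\rho_x).
$$

Theorem 1 gives the reverse inequality. $\square$

## VII. Summary and Discussion

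For $L^{C_0}\le R\le e^{(1-\varepsilon)L}$, we have determined the typical optimum of max-COV at every budget where it is at most $1-\varepsilon$ times the LP value. In this range the result gives the exact typical integrality gap, and the benchmark for any approximation algorithm.

The local instability threshold found in [3] is $1/(1+\sqrt{(L-1)(R-1)})$. For $R>L$ it exceeds $1/R$, so the replica-symmetric solution is locally stable throughout the low-density region. The Remark after Theorem 2 shows that its value can nevertheless be wrong there by a constant factor.

The optimum also has a dense set of singularities, since $\phi$ is nondifferentiable at every rational point of $[\varepsilon L,(1-\varepsilon)L]$. These come from finite trees that can be flipped at no cost. A similar mechanism produces magnetization jumps in random spin chains [19].

Theorem 2 does not cover budgets where the relative LP gap is below $\varepsilon$, so it does not locate the packing and covering thresholds exactly. It also does not cover small or comparable degrees, such as the $(9,3)$ ensemble simulated in [3]. We have not made $C_0$ explicit. Outside the range of Theorem 2 the upper bound of Theorem 1 remains valid, but the soft sets may percolate and further levels of replica symmetry breaking may be needed.

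## References

[1] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, Math. Program. **14**, 265 (1978).

[2] U. Feige, J. ACM **45**, 634 (1998).

[3] S. Takabe, T. Maehara, and K. Hukushima, *Typical approximation performance for maximum coverage problem*, arXiv:1706.08721.

[4] E. Balkanski, J. Chatzitheodorou, and F. Sentenac, arXiv:2604.24884.

[5] M. Mézard and G. Parisi, J. Stat. Phys. **111**, 1 (2003).

[6] M. Mézard and M. Tarzia, arXiv:0707.0189.

[7] C. Lucibello and F. Ricci-Tersenghi, arXiv:1311.3254.

[8] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003); D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004).

[9] M. Bayati, D. Gamarnik, and P. Tetali, Ann. Probab. **41**, 4080 (2013); J. Salez, Combin. Probab. Comput. **25**, 436 (2016).

[10] D. Panchenko, arXiv:2610.39545 and arXiv:2611.35973.

[11] J. Ding, A. Sly, and N. Sun, Acta Math. **217**, 263 (2016).

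[12] *The independence ratio of random regular graphs and the limits of factors of iid*, arXiv:2612.51040.

[13] A. Sly, N. Sun, and Y. Zhang, *The number of solutions for random regular NAE-SAT*, FOCS (2016); D. Nam, A. Sly, and Y. Sohn, *One-step replica symmetry breaking of random regular NAE-SAT*, FOCS (2021).

[14] Z. Bartha, N. Sun, and Y. Zhang, *Breaking of 1RSB in random regular MAX-NAE-SAT*, FOCS (2019).

[15] C. Cooper, A. Frieze, M. Molloy, and B. Reed, Combin. Probab. Comput. **5**, 1 (1996).

[16] Z. Li, arXiv:2108.11003.

[17] A. M. Frieze, Discrete Math. **81**, 171 (1990).

[18] N. G. de Bruijn and P. Erdős, Indag. Math. **14**, 152 (1952).

[19] B. Derrida, J. Vannimenus, and Y. Pomeau, J. Phys. C **11**, 4749 (1978).
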